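\documentclass[10pt]{elsarticle}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A sharp condition on the time scale for higher-order\\
variational problems with holonomic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider variational problems with delta derivatives of order $r\ge2$ for curves on a compact regular level set of positive dimension. For a time scale unbounded in both directions, we prove that the Lagrange multiplier rule holds on all bounded subintervals if and only if the forward jump operator is of class $C^{r-1}_{prd}$ on each of them. We also prove that on a nonuniform periodic grid with $N$ periods in $[0,1]$, the least value of $\int|y^{\Delta^r}|^2\Delta t$ for a rest-to-rest motion between distinct points of a sphere has exact order $N^{2r-4}$.
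\end{abstract}

\end{frontmatter}


\section{Introduction}

The calculus of variations on time scales began with first-order problems \cite{Bohner,HZ04}. Higher-order Euler--Lagrange equations were obtained in \cite{FT,MT} for time scales with an affine jump operator. Ferreira, Malinowska and Torres \cite{FMT} (see also \cite{FT07}) proved an integral equation of any order $r$ that needs no assumption on the jump operators, and noted that it holds for curves in $\R^n$. The closest earlier work on the limits of their theorem is that of Bourdin \cite{Bourdin}. He showed, for $r=1$, that nabla differentiability of $\sigma$ is the sharp assumption for nabla differentiating the equation. This concerns the form of the optimality condition and not its validity. For constrained problems there are maximum principles with restrictions on the control and the endpoints \cite{HZ09}, and with state inequalities \cite{BB}. The latter give no information on an equality written as two inequalities, since the two multipliers can cancel.

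Here we ask whether $\R^n$ can be replaced in \cite{FMT} by a manifold $M=\{g=0\}$. For $r\ge2$ a restriction on the time scale becomes unavoidable. If $\sigma$ is of class $C_{prd}^{r-1}$, the Euler--Lagrange equation holds with a multiplier (Theorem~\ref{thm:rule}). Otherwise there is an instant at which every $C^r_{prd}$ curve on a sphere must stop (Theorem~\ref{thm:stop}). If the lack of smoothness occurs away from the ends of the time scale, the multiplier rule fails for every compact $M$ of positive dimension (Theorem~\ref{thm:fail}). On finite time scales, where all functions are differentiable, the obstruction takes the form of a lower bound, which we determine for spheres and periodic grids (Theorem~\ref{thm:grid}). Our starting point is the known fact that a product of twice delta differentiable functions need not be twice delta differentiable \cite[Chapter~1]{BP}. A comparable failure of composition, in Sobolev spaces of several variables, is due to Dahlberg \cite{Dahlberg}.


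\section{Preliminaries}

We use the notation of \cite{BP}. Unless stated otherwise, $\T$ is a bounded time scale with $a=\min\T$ and $b=\max\T$, jump operators $\sigma$ and $\rho$, and graininess $\mu(t)=\sigma(t)-t$. We put $\T^\kappa=\T\setminus(\rho(b),b]$. A subinterval $[c,d]_\T$, with $c<d$ in $\T$, is regarded as a time scale with its own jump operators. Smooth means $C^\infty$.

A function belongs to $C_{prd}$ if it has finite one-sided limits and is continuous at all but finitely many right-dense points. Let $X$ be either $C_{prd}$ or the space $L^2$ of the Lebesgue delta measure. Put $X^0=X$. For $k\ge1$, write $f\in X^k(\T)$ if
\[
f(t)=f(a)+\int_a^t f^\Delta(\tau)\Delta\tau\quad(t\in\T)
\qquad\text{with } f^\Delta\in X^{k-1}(\T^\kappa).
\]
This gives the spaces $C^k_{prd}$ and $W^{k,2}$. Derivatives of order less than $k$ are continuous and exist at every point of their domains. Statements about $f^{\Delta^k}$ are understood up to finitely many right-dense points, or up to a null set, respectively. We have $X^k\subset X^{k-1}$, and restriction to a subinterval preserves $X^k$. On a finite time scale every function belongs to every $X^k$.

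At a left-dense point the left limit of $\mu$ is zero. So if $\mu$ is continuous on $\T^\kappa$, no point is both left-dense and right-scattered. In that case the graininess of the time scale $\T^\kappa$ agrees with $\mu$ on $\T^{\kappa^2}$.

The first lemma iterates the chain rule of P\"otzsche \cite{Potzsche}.

\begin{lem}\label{lem:comp}
Let $k\ge1$ and $\mu\in X^{k-1}(\T^\kappa)$. If $f\in X^k(\T)$ is vector-valued and $\phi$ is smooth near $f(\T)$, then $\phi(f)\in X^k(\T)$. If $\phi$ is smooth on the whole space, then
\begin{equation}\label{eq:chain}
\phi(f)^{\Delta^j}=\phi_j\bigl(f,\ldots,f^{\Delta^j},\mu,\ldots,\mu^{\Delta^{j-1}}\bigr),
\qquad 1\le j\le k,
\end{equation}
with smooth maps $\phi_j$ that depend only on $\phi$. If $\phi$ is linear in a group of variables, then $\phi_j$ is linear in those variables and their derivatives, taken together.
\end{lem}

\begin{proof}
As $f(\T)$ is compact, a cutoff lets us assume that $\phi$ is smooth everywhere. Put
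\[
\phi_1(x,v,s)=\int_0^1D\phi(x+\theta sv)v\,d\theta .
\]
Extend $f$ affinely across the gaps of $\T$. The extension is absolutely continuous, and the ordinary chain rule shows that $\phi(f)$ is a delta integral of
\[
\phi_1(f,f^\Delta,\mu)=\Bigl(\int_0^1D\phi\bigl((1-\theta)f+\theta f^\sigma\bigr)d\theta\Bigr)f^\Delta .
\]
The first factor is bounded and rd-continuous, so the product is in $X$. This settles $k=1$. For $k\ge2$ we have $(f,f^\Delta,\mu)\in X^{k-1}(\T^\kappa)$. Since $\mu$ is continuous, the graininess of $\T^\kappa$ is in $X^{k-2}(\T^{\kappa^2})$. All the assertions follow by applying the case $k-1$ to $\phi_1$ on $\T^\kappa$.
\end{proof}

\begin{lem}\label{lem:boot}
Let $k\ge1$ and $w\in X^k(\T^\kappa)$. If $\mu=\Psi(w)$ on $\T^\kappa$, where $\Psi$ is smooth near $w(\T^\kappa)$, then $\mu\in X^k(\T^\kappa)$.
\end{lem}

\begin{proof}
The function $\mu$ is continuous, so it belongs to $X^0$. Suppose $\mu\in X^{j-1}(\T^\kappa)$ with $1\le j\le k$. Then the graininess of $\T^\kappa$ is in $X^{j-1}(\T^{\kappa^2})$, and Lemma~\ref{lem:comp} on $\T^\kappa$ gives $\mu=\Psi(w)\in X^j(\T^\kappa)$.
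\end{proof}

The next lemma is a form of the Kalman criterion on time scales \cite{BaPa}. We include a direct proof.

\begin{lem}\label{lem:control}
Let $s_0<\cdots<s_r$ be points of $\T$. The system
$x_0^\Delta=x_1$, \ldots, $x_{r-2}^\Delta=x_{r-1}$, $x_{r-1}^\Delta=u$
can be steered from any state at $s_0$ to any state at $s_r$ by a control that is constant on each $[s_{i-1},s_i)_\T$.
\end{lem}

\begin{proof}
Such controls form a space of dimension $r$, so it suffices to show that $x(s_0)=x(s_r)=0$ implies $u=0$. Write $x_r=u$. If $x_0\equiv0$, then $x_1,\ldots,x_r$ vanish in turn. Suppose $x_0\not\equiv0$. If $j<r$ and $x_j$ takes nonzero values of alternating signs at $j+1$ points, then its increments over the $j+2$ intervals that these points cut from $[s_0,s_r]$ alternate in sign. Hence $x_{j+1}$ alternates at $j+2$ points. By induction $u$ alternates at $r+1$ points of $[s_0,s_r)$, which is impossible with $r$ steps.
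\end{proof}


\section{Main results}

Let $r\ge1$, let $\T$ have at least $2r+1$ points, and put $\bar b=\rho^{r-1}(b)$. Let $g:\R^n\to\R^m$ be smooth, with $1\le m<n$, and suppose that $Dg$ has rank $m$ on the nonempty set $M=g^{-1}(0)$. With $[y](t)=(t,y(t),\ldots,y^{\Delta^r}(t))$, we study the problem
\begin{equation}\label{eq:P}
\begin{gathered}
\LL(y)=\int_a^{\bar b}L[y](t)\,\Delta t\longrightarrow\min,
\qquad g(y(t))=0\quad(t\in\T),\\
y^{\Delta^i}(a)=y_a^i,\quad y^{\Delta^i}(\bar b)=y_b^i\quad(i=0,\ldots,r-1).
\end{gathered}
\end{equation}
Without the constraint $g(y)=0$, this is the problem of \cite{FMT}. The admissible curves are the $y\in C^r_{prd}(\T)$ that satisfy the constraint and the boundary conditions. Weak local minimizers are defined by the norm $\|y\|_{r,\infty}=\sum_{i=0}^r\|y^{\Delta^i}\|_\infty$.

We assume that $L(t,u_0,\ldots,u_r)$ is $C^1$ in $u$, and that its gradients $L_{u_i}$ are uniformly continuous in $u$ on bounded sets, uniformly in $t$. We also assume that $L[y]$ and $L_{u_i}[y]$ are in $C_{prd}$ for all $y\in C^r_{prd}$. Then $\LL$ has the Fr\'echet derivative
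\[
\LL'(y;\eta)=\int_a^{\bar b}\sum_{i=0}^rL_{u_i}[y]\cdot\eta^{\Delta^i}\,\Delta t .
\]
A \emph{variation} is a function $\eta\in C^r_{prd}(\T)$ whose derivatives of orders $0,\ldots,r-1$ vanish at $a$ and $\bar b$. It is \emph{tangent} along $y$ if $Dg(y)\eta=0$ on $\T$. An admissible $y$ is \emph{stationary} if $\LL'(y;\eta)=0$ for all tangent variations.


\subsection{The multiplier rule}

The condition on the time scale is
\begin{equation}\label{eq:H}
\sigma\in C^{r-1}_{prd}(\T^\kappa).\tag{$H_r$}
\end{equation}
It holds for finite time scales and whenever $\sigma$ is affine on $\T^\kappa$.

\begin{rem}
Stationarity is the weakest form of the multiplier rule. Suppose that
\[
\lambda_0\LL'(y;\eta)+\Lambda(Dg(y)\eta)=0\quad\text{for all variations }\eta,
\]
where $\Lambda$ is any linear functional on the space of the functions $Dg(y)\eta$, and $(\lambda_0,\Lambda)\neq0$. Then $\lambda_0\ne0$, and $y$ is stationary. So a minimizer that is not stationary has no such multiplier, whether a function, a measure or a distribution.
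\end{rem}

Let $g_r$ be the map that \eqref{eq:chain} associates with $g$, and put $Jf(t)=\int_a^{\sigma(t)}f(\tau)\Delta\tau$. Equation \eqref{eq:EL} below is the equation of \cite{FMT}, written in terms of $J$.

\begin{thm}\label{thm:rule}
Assume \eqref{eq:H}. Every weak local minimizer $y$ of \eqref{eq:P} is stationary. Moreover, there are an $\R^m$-valued $\lambda\in C_{prd}$ and $c_0,\ldots,c_{r-1}\in\R^n$ such that the Lagrangian
\[
\tilde L(t,u)=L(t,u)+\lambda(t)\cdot g_r\bigl(u,\mu(t),\ldots,\mu^{\Delta^{r-1}}(t)\bigr)
\]
satisfies
\begin{equation}\label{eq:EL}
\sum_{i=0}^r(-J)^{r-i}\tilde L_{u_i}[y]=\sum_{k=0}^{r-1}c_kJ^k1
\end{equation}
on $[a,\bar b)_\T$, except possibly at finitely many right-dense points.
\end{thm}

\begin{proof}
Let $\pi:\R^n\to\R^n$ be a smooth map that agrees near $y(\T)$ with the nearest point projection onto $M$. By Taylor's formula,
\[
\pi(x+\varepsilon v)=\pi(x)+\varepsilon D\pi(x)v+\varepsilon^2R(\varepsilon,x,v),
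\]
where $R$ is smooth and $R(\varepsilon,x,0)=0$. For a tangent variation $\eta$ and small $\varepsilon$, the curve
\[
y_\varepsilon=\pi(y+\varepsilon\eta)=y+\varepsilon\eta+\varepsilon^2R(\varepsilon,y,\eta)
\]
lies on $M$. By Lemma~\ref{lem:comp}, $R(\varepsilon,y,\eta)$ is bounded in $C^r_{prd}$ for $|\varepsilon|\le1$. By \eqref{eq:chain}, its derivatives of order less than $r$ at $a$ and $\bar b$ are the same as for $\eta=0$, so they vanish. Thus $y_\varepsilon$ is admissible and $\LL(y_\varepsilon)=\LL(y)+\varepsilon\LL'(y;\eta)+o(\varepsilon)$. Hence $y$ is stationary.

Integration by parts gives
\begin{equation}\label{eq:parts}
\int_a^{\bar b}f\cdot\zeta\,\Delta t=-\int_a^{\bar b}Jf\cdot\zeta^\Delta\,\Delta t
\qquad\bigl(f\in C_{prd},\ \zeta\in C^1_{prd},\ \zeta(\bar b)=0\bigr).
\end{equation}
Let $Q$ be a smooth matrix function equal to $Dg^T(Dg\,Dg^T)^{-1}$ near $y(\T)$, and let $\eta$ be any variation. By Lemma~\ref{lem:comp}, $\zeta=Dg(y)\eta$ is an $\R^m$-valued variation and $\eta-Q(y)\zeta$ is a tangent variation. Stationarity and the linearity statement of that lemma give
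\[
\LL'(y;\eta)=\LL'(y;Q(y)\zeta)=\int_a^{\bar b}\sum_{j=0}^rf_j\cdot\zeta^{\Delta^j}\Delta t,
\]
with $f_j\in C_{prd}$ independent of $\eta$. Put $\lambda=-\sum_j(-J)^{r-j}f_j$. By \eqref{eq:parts},
\begin{equation}\label{eq:weak}
\LL'(y;\eta)+\int_a^{\bar b}\lambda\cdot(Dg(y)\eta)^{\Delta^r}\Delta t=0 .
\end{equation}
The Taylor argument above, applied to $g$, shows that $g(y+\varepsilon\eta)^{\Delta^r}=\varepsilon(Dg(y)\eta)^{\Delta^r}+O(\varepsilon^2)$. So the left side of \eqref{eq:weak} is the first variation for $\tilde L$. If $E$ denotes the left side of \eqref{eq:EL}, then \eqref{eq:parts} turns \eqref{eq:weak} into $\int_a^{\bar b}E\cdot\eta^{\Delta^r}\Delta t=0$.

Choose the $c_k$ so that the components of $u=E-\sum_kc_kJ^k1$ are orthogonal to $1,J1,\ldots,J^{r-1}1$ on $[a,\bar b)_\T$. Let $\eta$ be the $r$-fold delta integral of $u$ from $a$, with $u=0$ from $\bar b$ on. By \eqref{eq:parts} we obtain, successively for $k=0,\ldots,r-1$,
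\[
\eta^{\Delta^{r-1-k}}(\bar b)=(-1)^k\int_a^{\bar b}(J^k1)\,u\,\Delta t=0 .
\]
So $\eta$ is a variation, and $\int_a^{\bar b}|u|^2\Delta t=\int_a^{\bar b}E\cdot u\,\Delta t=0$. This proves \eqref{eq:EL}.
\end{proof}

For the converse, call a set \emph{strongly curved} if it has the form $\{x\in B:G(x)=0\}$, where $B$ is an open convex subset of some Euclidean space and $G:B\to\R$ is smooth with positive definite Hessian. Spheres are examples. The idea is that a moving curve on such a set determines $\mu$ as a smooth function of its position and velocity. On the unit sphere the formula is $\mu=-2\,y\cdot y^\Delta/|y^\Delta|^2$.

\begin{thm}\label{thm:stop}
Let $r\ge2$, and let $\T$ be any bounded time scale with $\sigma\notin X^{r-1}(\T^\kappa)$. Then there is $t_0\in\T^\kappa$ such that $y^\Delta(t_0)=0$ for every $y\in X^r(\T)$ with values in a strongly curved set.
\end{thm}

\begin{proof}
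Suppose that for each $t\in\T^\kappa$ some such curve has nonzero velocity at $t$. Velocities are continuous and $\T^\kappa$ is compact. So there are finitely many such curves $y_1,\ldots,y_l$, with data $(B_i,G_i)$, whose velocities have no common zero. Put
\[
y=(y_1,\ldots,y_l),\qquad B=B_1\times\cdots\times B_l,\qquad G(x)=G_1(x_1)+\cdots+G_l(x_l).
\]
Then $D^2G$ is positive definite on $B$, $G(y)=0$, and $y^\Delta$ has no zero. For $x\in B$, $v\ne0$ and $x+sv\in B$, define
\[
F(x,v,s)=\int_0^1DG(x+\theta sv)v\,d\theta .
\]
For fixed $(x,v)$ the variable $s$ ranges over an interval, and
\[
\frac{\partial F}{\partial s}=\int_0^1\theta\,D^2G(x+\theta sv)[v,v]\,d\theta>0 .
\]
So $F(x,v,\cdot)$ has at most one zero $\Psi(x,v)$. By the implicit function theorem, the domain of $\Psi$ is open and $\Psi$ is smooth. At every point of $\T^\kappa$ we have $F(y,y^\Delta,\mu)=G(y)^\Delta=0$, that is, $\mu=\Psi(y,y^\Delta)$. As $(y,y^\Delta)\in X^{r-1}(\T^\kappa)$, Lemma~\ref{lem:boot} gives $\mu\in X^{r-1}(\T^\kappa)$, a contradiction.
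\end{proof}

\begin{thm}\label{thm:fail}
Let $r\ge2$ and let $M$ be compact. Suppose that \eqref{eq:H} fails for a subinterval $[c,d]_\T$, and that $[a,c]_\T$ and $[d,\bar b]_\T$ each have at least $r+1$ points. Then there are $t_0\in[c,d]_\T$, $e\in\R^n$ and boundary data such that problem \eqref{eq:P} with
\[
L(t,u)=|u_r|^2+\mathbf 1_{\{t<t_0\}}\,e\cdot u_2
\]
has a weak local minimizer that is not stationary. If $M$ is a sphere, this minimizer is global.
\end{thm}

\begin{proof}
Let $x_0$ maximize $|x|^2$ on $M$. The second-order necessary condition for this maximum gives $\nu\in\R^m$ such that $D^2(\nu\cdot g)(x_0)[v,v]\ge2|v|^2$ for $v\in\ker Dg(x_0)$. The function $G=\nu\cdot g+K|g|^2$ vanishes on $M$, and
\[
D^2G(x_0)[v,v]=D^2(\nu\cdot g)(x_0)[v,v]+2K|Dg(x_0)v|^2 .
\]
This form is positive definite for large $K$. Hence $M\cap B$ lies in a strongly curved set for some open ball $B$ centered at $x_0$.

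Take $t_0$ from Theorem~\ref{thm:stop}, applied to $[c,d]_\T$ with $X=C_{prd}$. Let $e\in\ker Dg(x_0)$ be a unit vector, and prescribe the boundary data of the constant curve $y_*=x_0$. An admissible $y$ near $y_*$ takes values in $B$, so $y^\Delta(t_0)=0$. For a sphere this holds for every admissible $y$. Since also $y^\Delta(a)=0$,
\[
\LL(y)=\int_a^{\bar b}|y^{\Delta^r}|^2\Delta t+e\cdot\bigl(y^\Delta(t_0)-y^\Delta(a)\bigr)\ge0=\LL(y_*).
\]
Lemma~\ref{lem:control}, used on $[a,t_0]_\T$ and on $[t_0,\bar b]_\T$, gives a scalar variation $\varphi$ with $\varphi^\Delta(t_0)=1$. The variation $\varphi e$ is tangent along $y_*$, and $\LL'(y_*;\varphi e)=1$.
\end{proof}


\subsection{A lower bound on finite time scales}

Let $\PP\subset\R$ contain $0$, satisfy $\PP+1=\PP$, and have finitely many points in $[0,1)$. Let $\T_N$ consist of the points of $N^{-1}\PP$ in $[0,1]$ together with the next $r-1$ points. Thus $a=0$ and $\bar b=1$. A curve is \emph{rest-to-rest} if its derivatives of orders $1,\ldots,r-1$ vanish at $0$ and $1$.

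\begin{thm}\label{thm:grid}
Let $r,n\ge2$, and suppose that the graininess of $\PP$ is not constant. There is $c=c(\PP,r,n)>0$ such that, for $N\ge2r$ and all $y:\T_N\to\R^n$ with $|y|=1$,
\begin{equation}\label{eq:lower}
\int_0^1|y^{\Delta^r}|^2\Delta t\ \ge\ cN^{2r-4}\int_0^1|y^\Delta|^4\Delta t\ \ge\ cN^{2r-4}|y(1)-y(0)|^4 .
\end{equation}
The exponent is sharp: any two points of the unit sphere are joined on it by a rest-to-rest curve for which the left side is $O(N^{2r-4})$.
\end{thm}

\begin{proof}
We first work on $\PP$. Write $\Delta f=f^\Delta$ and $Sf(t)=f(t+1)-f(t)$, and let $\mu_1,\ldots,\mu_p$ be the gap lengths in one period. Iterating $f(\sigma(t))=f(t)+\mu(t)f^\Delta(t)$ gives
\begin{equation}\label{eq:shift}
I+S=\prod_{j=1}^p(I+\mu_j\Delta).
\end{equation}
This holds at every point, because the factors have constant coefficients and commute. So $S$ is a polynomial in $\Delta$ whose lowest term is $\Delta$.

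Say that $f$ has \emph{delta degree} $d$ if $\Delta^df$ is a nonzero constant. Then $S^df=\Delta^df$ by \eqref{eq:shift}. Hence $f$ is a polynomial of degree $d$ on each coset of $\Z$ in $\PP$:
\[
f(t)=\sum_{j=0}^d\alpha_j(t)t^j,\qquad \alpha_j(t+1)=\alpha_j(t),\qquad \alpha_d=\Delta^df/d! .
\]
If $d\ge1$, the function
\[
S^{d-1}f(t)=d!\,\alpha_d\Bigl(t+\frac{d-1}2\Bigr)+(d-1)!\,\alpha_{d-1}(t)
\]
is annihilated by $\Delta^2$, so it is affine. Thus $\alpha_{d-1}$ is constant too.

We claim that if $w:\PP\to\R^n$ has delta degree $d\ge1$, then $f=|w|^2$ has no finite delta degree. Otherwise that degree is $2d$. Compare the coefficients of $t^{2d-2}$ in
\[
f^\Delta=2\,w\cdot w^\Delta+\mu|w^\Delta|^2 .
\]
In $f^\Delta$ and in $w\cdot w^\Delta$ this coefficient is constant, since it involves only the two leading coefficients of $f^\Delta$, $w$ and $w^\Delta$. In the last term it equals $d^2|\alpha_d|^2\mu(t)$, where $\alpha_d\ne0$ is the leading coefficient of $w$. So $\mu$ would be constant, and the claim follows.

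Let $W$ consist of $[0,2r]\cap\PP$ and the next $r-1$ points. For $w:W\to\R^n$, the derivative $\Delta^rw$ is defined on $[0,2r)\cap\PP$. Suppose that $\Delta^rw=0$ and $\Delta^r|w|^2=0$ there. The equation $\Delta^rf=0$ is a linear recurrence with nonzero extreme coefficients, so $w$ and $|w|^2$ extend to solutions $\tilde w$ and $\tilde f$ on $\PP$. On each coset, $\tilde f-|\tilde w|^2$ is a polynomial of degree at most $2r-2$ with at least $2r$ zeros. Hence $\tilde f=|\tilde w|^2$, and $w$ is constant by the claim. Compactness of the set $\{w(0)=0,\ \|w\|_\infty=1\}$ and homogeneity now give
\[
\|w\|_\infty^2\le C\bigl(\|w\|_\infty\|\Delta^rw\|_\infty+\|\Delta^r|w|^2\|_\infty\bigr)
\qquad\text{whenever } w(0)=0 .
\]
Apply this to $w=z-z(0)$, where $|z|=1$ on $W$. Here $\|w\|_\infty\le2$ and $|w|^2=-2z(0)\cdot w$, so $\|w\|_\infty^2\le4C\|\Delta^rz\|_\infty$. Since $W$ is a fixed finite set, it follows that
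\[
\int_0^{2r}|z^\Delta|^4\Delta t\le C'\int_0^{2r}|z^{\Delta^r}|^2\Delta t .
\]
Now take $z(t)=y(t/N)$ and add these inequalities over the windows $[i,i+2r)$, $i=0,\ldots,N-2r$. The windows cover $[0,N)$, and no point lies in more than $2r$ of them. After rescaling,
\[
N^{-3}\int_0^1|y^\Delta|^4\Delta t\le2rC'N^{1-2r}\int_0^1|y^{\Delta^r}|^2\Delta t .
\]
This and H\"older's inequality prove \eqref{eq:lower}.

For sharpness, join the two points on the sphere by a smooth curve $\gamma$ that is constant on $(-\infty,1/2]$ and on $[1,\infty)$. Its restriction $y$ to $\T_N$ is rest-to-rest. Moreover $|y^{\Delta\Delta}|\le\|\gamma''\|_\infty(\mu+\mu^\sigma)/\mu$, which is bounded independently of $N$. Each further delta derivative costs a factor $O(N)$, so $|y^{\Delta^r}|=O(N^{r-2})$.
\end{proof}

\begin{rem}
For $r\ge3$, the divergence in \eqref{eq:lower} needs both the nonuniform grid and the constraint. On a uniform grid the same $\gamma$ gives $|y^{\Delta^r}|\le\|\gamma^{(r)}\|_\infty$. Without the constraint, use Lemma~\ref{lem:control} on $\T_N$ with $s_0=0$, $s_r=1$ and $s_i\to i/r$. By the convergence of Euler's method, the endpoint maps tend to that of the interval $[0,1]$. The latter is invertible, so the controls stay bounded.
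\end{rem}


\subsection{Corollaries}

We say that the \emph{multiplier rule of order $r$ holds for $M$ on $\T$} if every weak local minimizer of \eqref{eq:P} is stationary, for all Lagrangians and boundary data as above.

\begin{cor}
Let $r\ge2$, let $M$ be compact, and let $\T_0$ be a time scale unbounded above and below. The multiplier rule of order $r$ holds for $M$ on every bounded subinterval of $\T_0$ with at least $2r+1$ points if and only if every bounded subinterval of $\T_0$ satisfies \eqref{eq:H}.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:rule}. If a subinterval violates \eqref{eq:H}, enlarge it by at least $2r$ points on each side and apply Theorem~\ref{thm:fail}.
\end{proof}

\begin{cor}
The multiplier rule of order one holds for every $M$ on every $\T$. Let $r\ge2$, and suppose that $\T$ has a left-dense, right-scattered point $s$ such that $[\sigma(s),\bar b]_\T$ has at least $r+1$ points. Then the rule of order $r$ fails on $\T$ for every compact $M$.
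\end{cor}

\begin{proof}
Condition $(H_1)$ always holds, since $\sigma$ is rd-continuous. In the second case $\sigma$ is discontinuous at $s$. Apply Theorem~\ref{thm:fail} with $d=\sigma(s)$ and with $c<s$ close to $s$.
\end{proof}


\subsection{Examples}

The rule also fails at nonconstant minimizers of the simplest autonomous functional.

\begin{ex}
Let $\T=[0,1]\cup[2,3]$, $r=2$ and $L=|u_2|^2$, and let $M$ be the unit circle in $\mathbb C=\R^2$. Consider rest-to-rest curves from $y(0)=1$ to $y(3)=e^{i\alpha}$, where $0<\alpha\le\pi$. We show that there is a global minimizer that is not stationary.

Since $y^\Delta$ is continuous, the chord $y(2)-y(1)$ equals the tangent vector $y'(1^-)$, so both vanish. Write $y=e^{i\theta}$ and $\omega=\theta'$. With ordinary integrals over the two intervals, the problem is to minimize
\[
\int(\omega'^2+\omega^4)\,dt+\omega(2)^2
\quad\text{subject to}\quad
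\omega(0)=\omega(1)=\omega(3)=0,\quad \int\omega\,dt\in\alpha+2\pi\Z .
\]
The direct method gives a minimizer that is of class $W^{1,2}$ on each interval. Replacing $\omega$ by $\alpha|\omega|/\int|\omega|\,dt$ does not increase the cost, so we may take $\omega\ge0$ and $\int\omega\,dt=\alpha$. Then
\[
-\omega''+2\omega^3=\nu,\qquad \omega'(2)=\omega(2),
\]
for a constant $\nu$. Thus $\omega$ is smooth on both intervals and $y\in C^2_{prd}$. Testing the equation with $\omega$ gives $\nu>0$, and $\omega\ge0$ gives $\omega'(1)\le0$.

Let $\varphi$ vanish on $[2,3]$ and be smooth on $[0,1]$, with $\varphi(0)=\varphi'(0)=0$, $\varphi(1)=1$ and $\varphi'(1)=-1$. Then $\eta=i\varphi y$ is a tangent variation, and
\[
\tfrac12\LL'(y;\eta)=\int_0^1(\omega'\varphi''+2\omega^3\varphi')\,dt+\omega(2)
=-\omega'(1)+\nu+\omega(2)>0 .
\]
\end{ex}

On a Cantor set the constraint can prevent all motion.

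\begin{ex}
Let $\T$ be perfect and nowhere dense, let $g$ be real analytic on $\R^n$, and let $y\in X^2(\T)$ satisfy $g(y)=0$. We claim that $y(t)+\R\,y^\Delta(t)\subset M$ for all $t\in\T$. In particular, if $M$ is compact, then $y$ is constant.

The functions $q_k=D^kg(y)[y^\Delta,\ldots,y^\Delta]$ are continuous, and $q_0=0$. Suppose $q_0=\cdots=q_{k-1}=0$. Taylor's formula for $g(y+\mu y^\Delta)=0$ gives $|q_k|\le C_k\mu$ at right-scattered points. Every point of $\T$ is a limit of distinct right-scattered points, and $\mu\to0$ along any such sequence. Hence $q_k=0$ for all $k$, and analyticity proves the claim.
\end{ex}

The last example shows that the conditions \eqref{eq:H} are all different, and that their failure can cause a Lavrentiev gap.

\begin{ex}
Let $\beta>0$ and $\T=\{0\}\cup\{\pm j^{-1/\beta}:j=1,2,\ldots\}$. For compact $M$, the multiplier rule of order $r$ holds on $\T$ if and only if
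\begin{equation}\label{eq:beta}
r\le\beta+2\qquad\text{or}\qquad\beta\text{ is an odd integer}.
\end{equation}
So it holds in all orders for the points $\pm1/j$, up to order four for $\pm1/\sqrt j$, and up to order two for $\pm1/j^2$.

To see this, put $x=\sgn(t)|t|^\beta$. On $\T^\kappa$ we have $\sigma(t)=t(1-x)^{-1/\beta}$ and $x^\sigma=x/(1-x)$. If $\beta$ is odd, then $\mu$ is a smooth function of $t$, and Lemma~\ref{lem:boot} gives \eqref{eq:H} for all $r$. In general, for $l\in\Z$, $F$ analytic near $0$ and small $t\neq0$,
\[
\bigl(t^lF(x)\bigr)^\Delta=t^{l-1}\,\frac{(1-x)^{-l/\beta}F\bigl(x/(1-x)\bigr)-F(x)}{(1-x)^{-1/\beta}-1}.
\]
If $F(x)=Ax+O(x^2)$, the fraction is analytic and equals $(l+\beta)Ax+O(x^2)$. By induction,
\begin{equation}\label{eq:asym}
\mu^{\Delta^k}(t)=\sgn(t)^k|t|^{\beta+1-k}\Bigl(\frac1\beta\prod_{i=0}^{k-1}(\beta+1-i)+O(|t|^\beta)\Bigr).
\end{equation}
This tends to zero for $k<\beta+1$. For the first integer $k\ge\beta+1$, it has a finite nonzero jump at $0$ if $\beta$ is even, and it is unbounded if $\beta\notin\Z$. All points other than $0$ are isolated. Hence \eqref{eq:H} is equivalent to \eqref{eq:beta}, both for $\T$ and for each $[c,d]_\T$ with $c<0<d$. Theorems~\ref{thm:rule} and~\ref{thm:fail} give the assertion.

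Now let $r\ge3$ and $r-\frac52<\beta<r-2$. Then \eqref{eq:H} fails, but \eqref{eq:asym} shows that $\mu\in W^{r-1,2}$. Take $L=|u_r|^2$ on the unit circle, with the boundary data of
\[
y_\varepsilon(t)=\bigl(\varepsilon t,\sqrt{1-\varepsilon^2t^2}\bigr)
=\bigl(\varepsilon t,1+\varepsilon^2\phi(\varepsilon,t)\bigr),\qquad0<\varepsilon\le\tfrac12 .
\]
By Lemma~\ref{lem:comp}, $y_\varepsilon\in W^{r,2}$, and $\phi(\varepsilon,\cdot)^{\Delta^{r-1}}$ is a smooth function of $\varepsilon\in[0,\frac12]$ and of $w=(t,\mu,\ldots,\mu^{\Delta^{r-2}})\in W^{1,2}$. So $|y_\varepsilon^{\Delta^r}|\le C\varepsilon^2|w^\Delta|$, and $\LL(y_\varepsilon)=O(\varepsilon^4)$.

Admissible curves of class $C^r_{prd}$ exist, because the boundary data fix only the first $r$ and the last $r$ values. By Theorem~\ref{thm:stop} on a short subinterval around $0$, every such curve $y=(y_1,y_2)$ stops at some $t_0<\bar b$. The derivatives of $\eta=y_1-\varepsilon t$ of order less than $r$ vanish at $a$, and $\eta^{\Delta^r}=y_1^{\Delta^r}$. Therefore
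\[
\varepsilon=|\eta^\Delta(t_0)|\le2^{r-2}\int_a^{\bar b}|y_1^{\Delta^r}|\,\Delta t\le2^{r-2}\sqrt{2\LL(y)} .
\]
The infimum over $C^r_{prd}$ is thus at least $2^{3-2r}\varepsilon^2$. For small $\varepsilon$ it is strictly larger than the infimum over $W^{r,2}$.
\end{ex}


\begin{thebibliography}{99}

\bibitem{BaPa}
Z. Bartosiewicz and E. Paw{\l}uszewicz,
Realizations of linear control systems on time scales,
Control Cybernet. 35 (2006), 769--786.

\bibitem{BB}
P. Bettiol and L. Bourdin,
Pontryagin maximum principle for state constrained optimal sampled-data control problems on time scales,
ESAIM Control Optim. Calc. Var. 27 (2021), Paper No. 51.

\bibitem{Bohner}
M. Bohner,
Calculus of variations on time scales,
Dynam. Systems Appl. 13 (2004), 339--349.

\bibitem{BP}
M. Bohner and A. Peterson,
Dynamic Equations on Time Scales,
Birkh\"auser, Boston, 2001.

\bibitem{Bourdin}
L. Bourdin,
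Nonshifted calculus of variations on time scales with $\nabla$-differentiable $\sigma$,
J. Math. Anal. Appl. 411 (2014), 543--554. arXiv:1302.3623.

\bibitem{Dahlberg}
B. E. J. Dahlberg,
A note on Sobolev spaces,
Proc. Sympos. Pure Math. 35, Part 1, Amer. Math. Soc., 1979, 183--185.

\bibitem{FMT}
R. A. C. Ferreira, A. B. Malinowska and D. F. M. Torres,
Optimality conditions for the calculus of variations with higher-order delta derivatives,
Appl. Math. Lett. 24 (2011), 87--92. arXiv:1008.1504.

\bibitem{FT07}
R. A. C. Ferreira and D. F. M. Torres,
Necessary optimality conditions for the calculus of variations on time scales,
arXiv:0704.0656, 2007.

\bibitem{FT}
R. A. C. Ferreira and D. F. M. Torres,
Higher-order calculus of variations on time scales,
in: Mathematical Control Theory and Finance, Springer, Berlin, 2008, 149--159. arXiv:0706.3141.

\bibitem{HZ04}
R. Hilscher and V. Zeidan,
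Calculus of variations on time scales: weak local piecewise $C^1_{rd}$ solutions with variable endpoints,
J. Math. Anal. Appl. 289 (2004), 143--166.

\bibitem{HZ09}
R. Hilscher and V. Zeidan,
Weak maximum principle and accessory problem for control problems on time scales,
Nonlinear Anal. 70 (2009), 3209--3226.

\bibitem{MT}
N. Martins and D. F. M. Torres,
Calculus of variations on time scales with nabla derivatives,
Nonlinear Anal. 71 (2009), e763--e773. arXiv:0807.2596.

\bibitem{Potzsche}
C. P\"otzsche,
Chain rule and invariance principle on measure chains,
J. Comput. Appl. Math. 141 (2002), 249--254.

\end{thebibliography}

\end{document}
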